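# Exact Efficiency Bounds for Nonresponse Data Under Informative Designs Within Bounded Entropy of Poisson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency bounds for nonresponse data under informative sampling are known for Poisson sampling, the design of largest entropy among those with given weights. We determine how far they can be lowered when the weights are kept and the design gives up at most $\kappa<\infty$ nats of entropy. We assume $N$ independent and identically distributed population units, response missing at random, and moment conditions. For a smooth scalar parameter, let $V$ be the Poisson bound and $V_0$ the bound for an analyst who sees the whole sampling frame.

If the design keeps the Poisson inclusion probabilities up to order $k_N$, where $4\le k_N=o(N)$, the infimum of the local asymptotic minimax risk over designs and estimators is $V_0+e^{-2\kappa}(V-V_0)$. It is approached by designs that report the sampling error through the sample size modulo a fixed integer. The formula also holds with a Gaussian external summary of covariate means that is available before sampling. If only the first-order probabilities are kept and there is no external summary, $e^{-2\kappa}$ is replaced by the root $v\le1$ of $v-1-\log v=2\kappa$.

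The optimal designs are tuned to the distribution at which the local risk is evaluated. They preserve multiple robustness whether or not the tuning is correct. We also treat vector parameters.

## 1 Introduction

The designer of a survey usually knows more about the unsampled units than the analyst does. Sampling is then informative, and the weights are random variables that the analyst observes only in the sample. Morikawa, Terada and Kim (2025) derived the semiparametric efficiency bound for this problem. Morikawa, Beppu and Aida (2023) added nonresponse and, building on Hu et al. (2022), external summary statistics. They also constructed multiple-robust estimators that attain the bounds. Both papers assume Poisson sampling, and the latter leaves dependent designs as an open problem.

When the design variables are observed for every unit, dependence does not help. Armstrong (2022) proved this for a wide class of experimental and sampling designs. Chiba and Morikawa (2026) showed that, for non-informative survey designs satisfying regularity conditions, the bound depends only on the limiting first-order inclusion probabilities. In these arguments the design cancels from the likelihood ratio. It need not cancel when the analyst has only part of the design information (Sugden and Smith, 1984).

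Balanced and rejective designs are known to reduce the variance of particular estimators (Deville and Tillé, 2004; Fuller, 2009; Morgan and Rubin, 2012). We ask how much any design and any estimator can gain together, with the weights held fixed. Following the literature on high-entropy sampling (Hájek, 1964; Berger, 1998), we measure a design by its divergence from a design of maximum entropy, here Poisson sampling. We consider all designs for which this divergence stays bounded, which excludes designs of fixed size.

We prove lower bounds for two classes of such designs, in the three settings of Morikawa et al. (2023).

- In the first class, only the first-order inclusion probabilities are prescribed. In the two settings without an external summary, a smoothly balanced design attains the lower bound with the existing estimators.
- In the second class, the inclusion probabilities equal those of Poisson sampling up to order four or higher. Standard conditions in survey asymptotics stop at order four (Breidt and Opsomer, 2000; Boistard et al., 2017). This lower bound is sharp in all three settings, provided the external summary is a Gaussian estimate of covariate means available to the designer.

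The second result has a consequence for efficiency theory. Whenever access to the frame would lower the bound, agreement with Poisson sampling in all inclusion probabilities up to order $o(N)$ does not imply the Poisson bound. Under our designs the existing efficient estimators keep their Poisson limit distribution, yet they are no longer efficient. As with Neyman allocation, the designs are locally optimal: they use planning values for the distribution.

Two ingredients come from information theory. The factor $e^{-2\kappa}$ is Shannon's Gaussian distortion–rate function, and we use his test channel (Cover and Thomas, 2006, Chap. 10). Hiding a message in a parity, by redrawing until the parity is right, is a device from steganography (Anderson and Petitcolas, 1998; Hopper et al., 2002). Our contributions are the lower bounds over all design–estimator pairs and the matching constructions, which keep the inclusion probabilities exactly.

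## 2 Basic Setup

### 2.1 Notation

Let $Y$ be an outcome, $X$ and $Z$ covariates, $W>1$ a sampling weight, and $R$ a response indicator. Put $D=(X,Z,W)$ and let $P$ be the law of $(D,Y)$. The population consists of $N$ independent copies $(D_i,Y_i,R_i)$.

The parameter $\theta=\theta(P)\in\mathbb R^q$ has full-data influence function $\phi$ in the nonparametric model. For example, if $\theta$ solves $E\{U_\theta(X,Y)\}=0$, then $\phi=-\{E(\partial U_\theta/\partial\theta^\top)\}^{-1}U_\theta$. We write $B^{\otimes2}=BB^\top$.

Let $\delta_i$ be the sampling indicator, $n=\sum_i\delta_i$, $p_i=1/W_i$ and $\omega_i=p_i(1-p_i)$. The analyst knows $N$ and the design, and observes $(\delta_i,\delta_iD_i,\delta_iR_i,\delta_iR_iY_i)$ for each $i$.

- In Setting 1, $X_i$ is also observed for all units.
- In Setting 2, nothing else is observed.
- In Setting 3, an external estimate $\tilde\tau$ of a vector of means $\tau=E\{t(X,Z)\}$ is also observed.

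**Condition 1 (Missing at random).** $\Pr(R=1\mid D,Y)=\pi(D)>0$.

**Condition 2 (External summary).** In Setting 3, $\tilde\tau\sim N(\tau,\Omega/N)$ independently of the population, where $\Omega$ is known and positive definite.

Condition 2 takes the usual normal approximation to be exact. For notation, we write $\tilde\tau$ as the mean of independent variables $e_1,\dots,e_N\sim N(\tau,\Omega)$.

The *frame* $\mathcal D$ is $(D_1,\dots,D_N)$, together with $\tilde\tau$ in Setting 3.

**Condition 3 (Selection from the frame).** Given all the variables above, $(\delta_1,\dots,\delta_N)$ is drawn from a distribution $\mathsf p(\cdot\mid\mathcal D)$ that depends only on the frame.

We call $\mathsf p$ the design. The Poisson design $\mathsf p_0$ draws the $\delta_i$ independently with probabilities $p_i$.

**Definition 1.** A design has *order* $k$ if, for every frame and every set $A$ of at most $k$ units,
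$$\mathsf p(\delta_i=1\text{ for all }i\in A\mid\mathcal D)=\prod_{i\in A}p_i .$$
Its *deficit* is the Kullback–Leibler divergence $K(\mathcal D)=\mathrm{KL}\{\mathsf p(\cdot\mid\mathcal D)\,\|\,\mathsf p_0(\cdot\mid\mathcal D)\}$.

Order one says that the weights are correct. Since $\log\mathsf p_0$ is affine in the indicators, the deficit of such a design is the entropy of $\mathsf p_0$ minus the entropy of $\mathsf p$. The Poisson entropy grows linearly in $N$, so a bounded deficit is a vanishing fraction of it.

Conditions 1–3 and the regularity conditions (S1) and (S2) of the supplementary material are assumed throughout.

### 2.2 Efficient estimators under Poisson sampling

Expectations in this subsection refer to Poisson sampling. For a mean-zero function $\xi(D,Y)$, define
$$g_\xi=E(\xi\mid D),\qquad C_\xi=\frac{E\{(W-1)\xi\mid X\}}{E(W-1\mid X)},\qquad h_\xi=g_\xi-C_\xi .$$
In Settings 2 and 3, the conditioning on $X$ is omitted. Put
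$$\mathcal I_0\xi=g_\xi+\frac{\delta RW}{\pi}(\xi-g_\xi),\qquad \mathcal I\xi=\mathcal I_0\xi+(\delta W-1)h_\xi .$$
In Setting 3, let $\phi_\tau=t(X,Z)-\tau$ and
$$M=E\{\mathcal I\phi\,(\mathcal I\phi_\tau)^\top\}\,[\Omega+E\{(\mathcal I\phi_\tau)^{\otimes2}\}]^{-1}.$$
Define $M_0$ in the same way with $\mathcal I_0$. In Settings 1 and 2, put $M=M_0=0$. Let
$$\psi=\mathcal I(\phi-M\phi_\tau)+M(e-\tau),\qquad \psi_0=\mathcal I_0(\phi-M_0\phi_\tau)+M_0(e-\tau).$$

The efficiency bound of Morikawa et al. (2023) is $V=E(\psi^{\otimes2})$. When their working models include the correct ones, their estimators satisfy
$$N^{1/2}(\hat\theta_N-\theta)=N^{-1/2}\sum_{i=1}^N\psi_i+o_p(1)\quad\text{under Poisson sampling.}\tag{1}$$

The matrix $V_0=E(\psi_0^{\otimes2})$ is the corresponding bound when the whole frame is released. With $h=h_{\phi-M\phi_\tau}$,
$$\psi-\psi_0=(\delta W-1)h(D)+(M-M_0)\{e-t(X,Z)\}.\tag{2}$$
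Lemma 1 in the supplementary material gives $\Delta:=V-V_0=E\{(\psi-\psi_0)^{\otimes2}\}$. In Settings 1 and 2,
$$\Delta=E\{(W-1)(g_\phi-C_\phi)^{\otimes2}\}.$$
Thus $\Delta=0$ in Setting 1 exactly when $E(\phi\mid X,Z,W)$ is a function of $X$ alone.

The right side of (2) contains neither $Y$ nor $R$. The designer can therefore compute this part of the estimation error as soon as a sample is drawn.

## 3 Semiparametric Efficiency Bounds

### 3.1 Local risk and entropy budget

For a bounded mean-zero vector function $s(D,Y)$, define $P_u$ by $dP_u\propto\exp(u^\top s)\,dP$. Let $E_{N,b}$ denote expectation when the superpopulation is $P_{b/\sqrt N}$. The function $\pi$ is held fixed, so our lower bounds apply even when it is known.

For a sequence of designs and estimators $\hat\theta_N$, the local asymptotic minimax risk at $P$ is
$$\mathcal R=\sup_s\,\sup_{r>0}\,\liminf_{N\to\infty}\,\sup_{\|b\|\le r}E_{N,b}\min\{N\|\hat\theta_N-\theta(P_{b/\sqrt N})\|^2,\ r\}.$$
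The designs and estimators may depend on the centre $P$, but not on $s$ or $b$.

**Definition 2.** A sequence of designs has *budget* $\kappa$ if, for every $s$ and $r$,
$$\limsup_{N\to\infty}\ \sup_{\|b\|\le r}E_{N,b}K(\mathcal D)\le\kappa .$$

It is enough that $K(\mathcal D)\le\kappa$ for every frame.

### 3.2 Efficiency bounds in Settings 1–3

Let $d_1\ge\dots\ge d_q\ge0$ be the eigenvalues of $\Delta$. With $a$ ranging over $(0,1]^q$, define
$$\Phi_1(\kappa;\Delta)=\min\Big\{\sum_ja_jd_j:\ \tfrac12\sum_j(a_j-1-\log a_j)\le\kappa\Big\},$$
$$\Phi_4(\kappa;\Delta)=\min\Big\{\sum_ja_jd_j:\ -\tfrac12\sum_j\log a_j\le\kappa\Big\}.$$
For $q=1$, these equal $v(\kappa)\Delta$ and $e^{-2\kappa}\Delta$, where $v(\kappa)\in(0,1]$ solves $v-1-\log v=2\kappa$.

**Theorem 1.** *In Settings 1–3, let $0\le\kappa<\infty$. For every sequence of designs of order one and budget $\kappa$, and every sequence of estimators,*
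$$\mathcal R\ge\operatorname{tr}V_0+\Phi_1(\kappa;\Delta).$$
*If the designs have order four, then*
$$\mathcal R\ge\operatorname{tr}V_0+\Phi_4(\kappa;\Delta).$$

The estimators need not be regular or asymptotically linear, and the observed experiment need not be locally asymptotically normal.

At $\kappa=0$, both bounds equal $\operatorname{tr}V$. Hence the Poisson bound extends to all designs of order one with vanishing deficit. As $\kappa\to\infty$, both bounds decrease to $\operatorname{tr}V_0$.

In Settings 1 and 2, $\Delta$ does not involve $\pi$. The variance added by nonresponse lies entirely in $V_0$, and no budget removes it.

## 4 Optimal Designs and Estimators

In this section $\kappa>0$, and $\Delta$ has rank $q_0\ge1$. Let $\hat\theta_N$ be any estimator satisfying (1). The estimators of Morikawa et al. (2023) are the practical choice. The value of the local minimax problem does not depend on working models, because $\theta(P)+N^{-1}\sum_i\psi_i$ is also allowed.

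Write $\Delta=\Gamma\Gamma^\top$, where the $q_0$ columns of $\Gamma$ are orthogonal eigenvectors of $\Delta$ with squared lengths $d_j$. Let $\Gamma^+=(\Gamma^\top\Gamma)^{-1}\Gamma^\top$. By (2),
$$T_N:=N^{-1/2}\sum_i\Gamma^+(\psi_i-\psi_{0,i})=\beta_0+\sum_i(\delta_i-p_i)\beta_i,\qquad\beta_i=N^{-1/2}W_i\Gamma^+h(D_i).\tag{3}$$
Here $\beta_0$ is a function of the frame, and it is zero in Settings 1 and 2.

We write $E_{\mathcal D}$ for expectation under Poisson sampling given the frame. A limit law holds *locally* if it holds under $P_{b_N/\sqrt N}$ for every $s$ and every convergent sequence $b_N$, with the estimator centred at $\theta(P_{b_N/\sqrt N})$.

### 4.1 Optimal design of order one in Settings 1 and 2

The first design makes $T_N$ small. Let $a$ attain $\Phi_1(\kappa;\Delta)$, and put $A=\operatorname{diag}(a_1,\dots,a_{q_0})$. Define
$$\rho(x)=\prod_{j\le q_0}a_j^{-1/2}\exp\{-(a_j^{-1}-1)x_j^2/2\},\qquad \tilde f=\frac{\rho(T_N)}{E_{\mathcal D}\rho(T_N)} .$$
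The design $\tilde f\mathsf p_0$ has slightly wrong inclusion probabilities. To correct them, put
$$\gamma_i=E_{\mathcal D}(\tilde f\mid\delta_i=1)-E_{\mathcal D}(\tilde f\mid\delta_i=0),\qquad \eta_N=\max_i|\gamma_i|+\Big(\sum_i\omega_i\gamma_i^2\Big)^{1/2}.$$

If $E_{\mathcal D}\rho(T_N)<1/2$ or $\eta_N>1$, use $\mathsf p_0$. Otherwise, draw from $\tilde f\mathsf p_0$ with probability $1-\eta_N$. With the remaining probability, draw a Poisson sample with inclusion probabilities
$$p_i'=p_i-(1-\eta_N)\,\omega_i\gamma_i/\eta_N .$$

**Theorem 2.** *In Settings 1 and 2, these designs have order one and budget $\kappa$. Under them, $N^{1/2}(\hat\theta_N-\theta)$ converges locally in distribution to $N(0,V_0+\Gamma A\Gamma^\top)$, and*
$$\mathcal R=\operatorname{tr}V_0+\Phi_1(\kappa;\Delta).$$

### 4.2 Optimal designs of high order in Settings 1–3

A design of order four leaves the first four moments of $T_N$ unchanged, so it cannot make $T_N$ small. It can still tell the analyst something about the value of $T_N$.

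For example, take $q=1$ in Setting 1 or 2. Redraw a Poisson sample until $(-1)^n$ equals the sign of $T_N$. In the limit this costs $\log2$ nats. An analyst who reads the parity of $n$ can then remove a fraction $(E|T|)^2\approx0.637$ of $\Delta$, where $T\sim N(0,1)$. We now refine this code and make the inclusion probabilities exact.

For an integer $m\ge2$, let $J_N=n\bmod m$. A *code* is a function $\rho$ on $\mathbb R^{q_0}\times\{0,\dots,m-1\}$ such that $\eta\le\rho\le m$ for some $\eta\in(0,1)$, and
$$\rho(x,j)=1+\sum_{z^m=1,\ z\ne1}z^j\int e^{\mathrm iu^\top x}w_z(u)\,du,\tag{4}$$
where each $w_z$ is integrable with bounded support. In particular, the average of $\rho(x,j)$ over $j$ is one.

Given the frame, let $\Pi_k$ be the orthogonal projection in $L^2(\mathsf p_0)$ onto the polynomials of degree at most $k$ in $\delta_1,\dots,\delta_N$. Define the design $f_N\mathsf p_0$ by
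$$f_N=\rho(T_N,J_N)-\Pi_{k_N}\{\rho(T_N,J_N)-1\}.\tag{5}$$
If the subtracted term exceeds $\eta$ in absolute value at some point of $\{0,1\}^N$, set $f_N=1$ instead.

For a table $\mu:\{0,\dots,m-1\}\to\mathbb R^{q_0}$, define the estimator
$$\tilde\theta_N=\hat\theta_N-N^{-1/2}\Gamma\mu(J_N).$$

**Theorem 3.** *In Settings 1–3, for every $\varepsilon>0$ there are $m$, a code $\rho$ and a table $\mu$ such that the following hold for every sequence $1\le k_N=o(N)$.*

*(i) The designs (5) have order $k_N$ and budget $\kappa$.*

*(ii) Under them, $N^{1/2}(\hat\theta_N-\theta)$ converges locally in distribution to $N(0,V)$, as under Poisson sampling.*

*(iii) The risk of $\tilde\theta_N$ satisfies $\mathcal R\le\operatorname{tr}V_0+\Phi_4(\kappa;\Delta)+\varepsilon$.*

Theorems 1–3 give the exact answer for both classes.

**Corollary 1.** *Let $0\le\kappa<\infty$. In Settings 1–3, if $4\le k_N=o(N)$, the infimum of $\mathcal R$ over all estimators and all designs of order $k_N$ and budget $\kappa$ is $\operatorname{tr}V_0+\Phi_4(\kappa;\Delta)$. In Settings 1 and 2, the infimum for order one is $\operatorname{tr}V_0+\Phi_1(\kappa;\Delta)$. For a scalar parameter, these values are*
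$$V_0+e^{-2\kappa}(V-V_0)\qquad\text{and}\qquad V_0+v(\kappa)(V-V_0).$$

When $\kappa=0$ or $\Delta=0$, Poisson sampling itself attains these values. Prescribing the inclusion probabilities of orders five through $k_N$ costs nothing beyond prescribing the first four.

The designs use $P$ as a planning value, but consistency does not require that value to be correct.

**Corollary 2.** *Construct the designs of Theorem 2 or 3 from $P$, and let the data come from any other superpopulation with $W>1$. If $\hat\theta_N$ is consistent there under Poisson sampling, it remains consistent under these designs. Under the designs of Theorem 3, so does $\tilde\theta_N$.*

In particular, the multiple robustness of the estimators of Morikawa et al. (2023) is preserved.

## 5 Numerical Study

For a scalar parameter, the table shows the fraction of $V-V_0$ that remains.

| Budget $\kappa$ | $0.01$ | $0.1$ | $\log2$ | $\log10$ |
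|---|---|---|---|---|
| Order one, $v(\kappa)$ | 0.813 | 0.493 | 0.102 | 0.0037 |
| Order four or higher, $e^{-2\kappa}$ | 0.980 | 0.819 | 0.250 | 0.010 |

Since $v(\kappa)=1-2\kappa^{1/2}+O(\kappa)$ near zero, the Poisson bound is sensitive to very small deficits when only the weights are prescribed.

We evaluate the bounds analytically for $\theta=E(Y)$ in the simulation model of Morikawa et al. (2023, §5). We take $X$ and $Z$ to be independent $N(0,1/2)$ variables and read second arguments as variances. The rest of the model is
$$Y\mid X,Z\sim N(X-Z,1/2),$$
$$\log(W-1)\mid X,Y,Z\sim N(2.95-0.25X-0.45Y-0.1Z,\ 0.05),$$
$$\pi=\operatorname{expit}(-0.3+0.75X-0.5Z+0.05W).$$

Gaussian calculations give $E(W-1)=24.02$, $\operatorname{var}(Y\mid D)=0.1653$, $\operatorname{var}(g_\phi)=1.3347$ and $\operatorname{var}(g_\phi\mid X)=0.8347$.

Weighting by $W-1$ shifts the Gaussian means and preserves the covariances. Hence $\Delta=E(W-1)\operatorname{var}(g_\phi\mid X)\approx20.0$ in Setting 1, and $\Delta=E(W-1)\operatorname{var}(g_\phi)\approx32.1$ in Setting 2. The inequality $we^{-0.05w}\le20/e$ gives
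$$V_0=\operatorname{var}(g_\phi)+\operatorname{var}(Y\mid D)\,E(W/\pi)<7.5 .$$

One bit of entropy, $\kappa=\log2$, therefore lowers the asymptotic bound by more than 54% in Setting 1 and 60% in Setting 2, with the inclusion probabilities unchanged up to order $k_N$. If only the weights are kept, the reductions exceed 65% and 72%.

## 6 Discussion

Under informative sampling, the design can carry information about the unreleased frame to the analyst. Corollary 1 measures exactly how much this is worth at each bounded loss of entropy. The gain must be shared among the components of the parameter. If $\Delta$ is a multiple of the $q\times q$ identity, the remaining fractions are $e^{-2\kappa/q}$ and $v(\kappa/q)$.

Three questions remain open. First, for orders two and three in Settings 1 and 2, our results only place the value between the two bounds. Second, in Setting 3 we have not shown sharpness for order one, or for a designer who must select the sample before $\tilde\tau$ is available. Theorem 1 still applies in both cases. Third, fixed-size designs have unbounded deficit relative to Poisson sampling, and they call for a different reference design.

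# Supplementary material

## A Additional regularity conditions

**(S1)** $E(W)<\infty$. For $\xi=\phi$, and in Setting 3 also for $\xi=\phi_\tau$, both $E(W^2\|\xi\|^2/\pi^2)$ and $E(W^2\|C_\xi\|^2)$ are finite.

**(S2)** $E(\phi)=0$. For every bounded mean-zero $s$, we have $\theta(P_u)=\theta(P)+\dot\theta u+o(\|u\|)$ as $u\to0$, where $\dot\theta=E(\phi s^\top)$.

We use two groups of standard facts.

**(F1)** Suppose a model is differentiable in quadratic mean with score $\sigma$. The model for a function $O$ of the observation has the same property, with score $E(\sigma\mid O)$ (Le Cam and Yang, 1988). For $N$ independent observations and $b_N\to b$, the log likelihood ratio at $b_N/\sqrt N$ is $b^\top S_N-b^\top Ib/2+o_p(1)$. Here $S_N$ is the normalized score sum and $I$ is the information. These alternatives are contiguous, and Le Cam's third lemma applies (van der Vaart, 1998, Theorems 6.6 and 7.2).

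**(F2)** Kullback–Leibler divergence is convex and does not increase under measurable maps. On a Polish space it is jointly lower semicontinuous under weak convergence. For every $\mathbb P$-integrable $\Lambda$,
$$E_{\mathbb P}\Lambda\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^\Lambda .\tag{6}$$
See Dupuis and Ellis (1997, §1.4).

## B Technical proofs

Let $O$ denote the analyst's data for one unit, including $e$ in Setting 3, and let $F=(O,D)$. Giving the analyst the individual $e_i$ can only decrease the optimal risk.

For a square-integrable mean-zero $s$, put $\dot\theta=E(\phi s^\top)$, $\dot\tau=E(\phi_\tau s^\top)$ and
$$\sigma=s+\dot\tau^\top\Omega^{-1}(e-\tau).$$
The last term is omitted in Settings 1 and 2. For bounded $s$, this is the score of $(D,Y,R,\delta,e)$ under Poisson sampling. Unmarked expectations of unit-level variables refer to Poisson sampling at $P$.

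**Lemma 1.** *(i) For every such $s$, $E(\psi\sigma^\top)=E(\psi_0\sigma^\top)=\dot\theta$.*

*(ii) There are square-integrable mean-zero $s_1$ and $s_0$ whose associated $\sigma_1$ and $\sigma_0$ satisfy $E(\sigma_1\mid O)=\psi$ and $E(\sigma_0\mid F)=\psi_0$.*

*(iii) $E\{(\psi-\psi_0)\psi_0^\top\}=0$.*

*Proof.* We have $E(\mathcal I\xi\mid D,Y)=E(\mathcal I_0\xi\mid D,Y)=\xi$. Therefore $E(\psi\sigma^\top)=\dot\theta-M\dot\tau+M\dot\tau=\dot\theta$, and likewise for $\psi_0$. This proves (i).

For (ii), take $\xi=\phi-M\phi_\tau$ and
$$s_1=C_\xi+Wh_\xi+W(\xi-g_\xi)/\pi .$$
This is square integrable by (S1). We check that $E(s_1\mid O)=\mathcal I\xi$.

- If $\delta=R=1$, the two functions coincide.
- If $\delta=1$ and $R=0$, both sides equal $C_\xi+Wh_\xi$.
- If $\delta=0$, the conditional law of $(D,Y)$ is weighted by $1-1/W$. Since $E\{(W-1)h_\xi\mid X\}=0$, with no conditioning in Settings 2 and 3, both sides equal $C_\xi$.

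In particular, $s_1$ has mean zero. In Setting 3, the definition of $M$ gives
$$E(\phi_\tau s_1^\top)=E\{(\mathcal I\phi_\tau)s_1^\top\}=E\{\mathcal I\phi_\tau(\mathcal I\xi)^\top\}=\Omega M^\top .$$
Hence $\sigma_1=s_1+M(e-\tau)$ and $E(\sigma_1\mid O)=\psi$.

For $\xi=\phi-M_0\phi_\tau$, the function $s_0=g_\xi+W(\xi-g_\xi)/\pi$ satisfies $E(s_0\mid F)=\mathcal I_0\xi$. The same argument gives $E(\sigma_0\mid F)=\psi_0$.

Finally, $\psi-\psi_0$ is a function of $F$ and is orthogonal to $\sigma_0$ by (i). This proves (iii). ∎

Let $\bar{\mathbb R}^q$ be the one-point compactification of $\mathbb R^q$, with the convention $\|x+\infty\|=\infty$.

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be laws of $(B,\zeta)\in\mathbb R^q\times\bar{\mathbb R}^q$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\kappa$. Suppose that under $\mathbb Q$, $B\sim N(0,\Delta')$ independently of $\zeta$. Then $E_{\mathbb P}\|B+\zeta\|^2\ge\Phi_1(\kappa;\Delta')$. If also $E_{\mathbb P}(B^{\otimes2})=\Delta'$, then $E_{\mathbb P}\|B+\zeta\|^2\ge\Phi_4(\kappa;\Delta')$.*

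*Proof.* Put $L=E_{\mathbb P}\|B+\zeta\|^2$. The cases $L=\infty$, $\kappa=0$ and $\Delta'=0$ are immediate. Otherwise, rotate coordinates so that $\Delta'=\operatorname{diag}(d_j')$. The functions $\Lambda$ below are set to $-\infty$ at $\zeta=\infty$.

For the first claim, put $a_j=(1+2\lambda d_j')^{-1}$. By continuity, choose $\lambda>0$ so that $\frac12\sum_j(a_j-1-\log a_j)=\kappa$. For every real $x$,
$$E_{\mathbb Q}\exp\{-\lambda(B_j+x)^2\}=a_j^{1/2}e^{-\lambda a_jx^2}\le a_j^{1/2}.$$
Apply (6) with $\Lambda=-\lambda\|B+\zeta\|^2$, conditioning on $\zeta$ under $\mathbb Q$. This gives
$$\lambda L\ge-\kappa-\tfrac12\sum_j\log a_j=\tfrac12\sum_j(1-a_j)=\lambda\sum_ja_jd_j' .$$
Since $a$ is feasible, $L\ge\Phi_1(\kappa;\Delta')$.

For the second claim, put $a_j=\min\{1,(2\lambda d_j')^{-1}\}$, and choose $\lambda$ so that $-\frac12\sum_j\log a_j=\kappa$. For every real $x$,
$$E_{\mathbb Q}\exp\{\lambda a_jB_j^2-\lambda(B_j+x)^2\}\le a_j^{1/2}.$$
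Indeed, if $2\lambda d_j'\ge1$, the first term cancels the exponent of the normal density, and the left side equals $(2\lambda d_j')^{-1/2}$. Otherwise it equals $\exp\{-\lambda(1-2\lambda d_j')x^2\}\le1$.

Now apply (6) with $\Lambda=\lambda\sum_ja_jB_j^2-\lambda\|B+\zeta\|^2$. We obtain
$$\lambda\sum_ja_jd_j'-\lambda L\le\kappa+\tfrac12\sum_j\log a_j=0 .$$
Hence $L\ge\Phi_4(\kappa;\Delta')$. ∎

### Proof of Theorem 1

Assume $\mathcal R<\infty$. Fix a bounded mean-zero $s$ and a number $\epsilon>0$.

*Step 1: a local prior.* For each integer $r\ge1$, choose $N_r\ge r^4$, increasing in $r$, with two properties. At $N=N_r$ and for all $\|b\|\le r$, the risk truncated at $r$ is at most $\mathcal R+1/r$, and the expected deficit is at most $\kappa+1/r$. We work along this sequence.

Let $\nu$ be the centred normal law with covariance $\epsilon^{-1}\mathrm{Id}$. Draw $b$ from $\nu$ conditioned on $\|b\|\le r$. Let $\mathbb P_N$ and $\mathbb Q_N$ be the joint laws of $b$ and all unit-level variables under the given design and under Poisson sampling.

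The density $f_N=d\mathbb P_N/d\mathbb Q_N=\mathsf p/\mathsf p_0$ is a function of $F_1,\dots,F_N$, and
$$\mathrm{KL}(\mathbb P_N\|\mathbb Q_N)=E_{\mathbb Q_N}(f_N\log f_N)\le\kappa+1/r .$$
Thus $f_N$ is uniformly integrable. Tightness and convergence in probability therefore pass from $\mathbb Q_N$ to $\mathbb P_N$.

*Step 2: two posterior distributions under Poisson sampling.* For $A\in\{O,F\}$, put
$$s^A=E(\sigma\mid A),\quad I_A=E\{(s^A)^{\otimes2}\},\quad H_A=(I_A+\epsilon\,\mathrm{Id})^{-1},\quad S_N^A=N^{-1/2}\sum_is_i^A .$$
We claim that, for every $u$ and all uniformly bounded functions $\chi_N$ of $A_1,\dots,A_N$,
$$E_{\mathbb Q_N}\big[\chi_N\exp\{\mathrm iu^\top(H_AS_N^A-b)\}\big]=e^{-u^\top H_Au/2}\,E_{\mathbb Q_N}\chi_N+o(1).\tag{7}$$

The conditioned prior converges to $\nu$ in total variation, so we may use $\nu$ here. Let $L_N(b)$ be the likelihood ratio of the $A$-data against $b=0$, and put
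$$\tilde L_N(b)=\exp(b^\top S_N^A-b^\top I_Ab/2).$$
For fixed $b$, (F1) shows that $L_N(b)-\tilde L_N(b)\to0$ in probability under the null, and that $L_N(b)$ is uniformly integrable. On $\{\|S_N^A\|\le c\}$, we have $\tilde L_N(b)\le e^{c\|b\|}$. Dominated convergence, with dominating function $1+e^{c\|b\|}$, gives
$$\int E\big[|L_N(b)-\tilde L_N(b)|\,1\{\|S_N^A\|\le c\}\big]\,d\nu(b)\to0 .$$

The measure $\tilde L_N(b)\,d\nu(b)$ is proportional to $N(H_AS_N^A,H_A)$. This proves (7) with $\chi_N$ multiplied by $1\{\|S_N^A\|\le c\}$. By contiguity for each $b$, $S_N^A$ is tight under $\mathbb Q_N$. Letting $c\to\infty$ proves (7).

*Step 3: decomposition of the error.* Define
$$G_N=\dot\theta(H_FS_N^F-b),\qquad B_N=\dot\theta(H_OS_N^O-H_FS_N^F),$$
$$\zeta_N=N^{1/2}\{\hat\theta_N-\theta(P)\}-\dot\theta H_OS_N^O .$$
By (S2),
$$N^{1/2}\{\hat\theta_N-\theta(P_{b/\sqrt N})\}=G_N+B_N+\zeta_N+o_p(1).$$
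The variable $\zeta_N$ is a function of the $O$-data, and $B_N$ is a function of the $F$-data. Put $V_0'=\dot\theta H_F\dot\theta^\top$ and $\Delta'=\dot\theta(H_O-H_F)\dot\theta^\top$.

Let $\chi_N$ be uniformly bounded functions of the $O$-data. Evaluate $E_{\mathbb Q_N}\{\chi_Ne^{\mathrm iu^\top(B_N+G_N)}\}$ by (7) in two ways. First take $A=O$. Then take $A=F$, with multiplier $\chi_Ne^{\mathrm iu^\top B_N}$. Comparing the results gives
$$E_{\mathbb Q_N}(\chi_Ne^{\mathrm iu^\top B_N})=e^{-u^\top\Delta'u/2}\,E_{\mathbb Q_N}\chi_N+o(1).\tag{8}$$

Pass to a subsequence along which $(G_N,B_N,\zeta_N)$ converges in law on $\mathbb R^q\times\mathbb R^q\times\bar{\mathbb R}^q$ under both measures. Call the limits $\mathbb P$ and $\mathbb Q$. They have the following properties.

- By (F2), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\kappa$.
- By (8), under $\mathbb Q$, $B\sim N(0,\Delta')$ independently of $\zeta$.
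- Under $\mathbb P$, $G\sim N(0,V_0')$ independently of $(B,\zeta)$.

For the last property, use (7) with $A=F$. Take as multiplier $\min(f_N,c)$ times a bounded continuous function of $(B_N,\zeta_N)$. Then let $c\to\infty$, using uniform integrability.

For each $c$, the function $\min(\|G+B+\zeta\|^2,c)$ is bounded and continuous. By Step 1, its $\mathbb P$-expectation is at most $\mathcal R$. Monotone convergence and the independence of $G$ give
$$\mathcal R\ge\operatorname{tr}V_0'+E_{\mathbb P}\|B+\zeta\|^2 .$$
Lemma 2 yields $\mathcal R\ge\operatorname{tr}V_0'+\Phi_1(\kappa;\Delta')$.

*Step 4: designs of order four.* We have $B_N=N^{-1/2}\sum_i\ell(F_i)$, where $\ell$ is a bounded function plus a linear function of $e$, and $E\ell=0$.

Given $b$, the terms are independent under Poisson sampling. Since $\|b\|/\sqrt N\le1$, their means are $O(\|b\|/\sqrt N)$ and their fourth moments are uniformly bounded. Hence $\sup_NE_{\mathbb Q_N}\|B_N\|^4<\infty$.

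Under a design of order four, any four of the $F_i$ have the same joint law given $b$ as under Poisson sampling. All moments of $B_N$ up to order four therefore agree under $\mathbb P_N$ and $\mathbb Q_N$. In particular, $\|B_N\|^2$ is uniformly integrable under both, and
$$E_{\mathbb P}(B^{\otimes2})=E_{\mathbb Q}(B^{\otimes2})=\Delta' .$$
Lemma 2 now yields $\mathcal R\ge\operatorname{tr}V_0'+\Phi_4(\kappa;\Delta')$.

*Step 5: the least favourable family.* For fixed $\epsilon$, the matrices $V_0'$ and $\Delta'$ are continuous in $s\in L^2(P)$. Both $\Phi_1$ and $\Phi_4$ are continuous in their matrix argument, because their feasible sets are compact. The bounds therefore extend from bounded $s$ to all square-integrable mean-zero $s$.

Take $s=(s_1^\top,s_0^\top)^\top$ from Lemma 1, and let the matrix $Q$ select its first $q$ coordinates. Then $\psi=Qs^O$ and $\dot\theta=QI_O$. As $\epsilon\to0$,
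$$\dot\theta H_O\dot\theta^\top=QI_O(I_O+\epsilon\,\mathrm{Id})^{-1}I_OQ^\top\to QI_OQ^\top=V .$$
This holds even if $I_O$ is singular. The last $q$ coordinates give $V_0'\to V_0$ in the same way. Hence $\Delta'\to\Delta$, which completes the proof. ∎

### A joint limit under Poisson sampling

**Lemma 3.** *Fix $m\ge2$. Under Poisson sampling,*
$$\big(N^{1/2}(\hat\theta_N-\theta),\,T_N,\,J_N\big)\to(G+\Gamma T,\,T,\,J)$$
*locally in distribution. Here $G\sim N(0,V_0)$, $T\sim N(0,\mathrm{Id})$, $J$ is uniform on $\{0,\dots,m-1\}$, and the three are independent.*

*Proof.* Let $\Upsilon$ stack $\psi_0$, $\Gamma^+(\psi-\psi_0)$ and $\sigma$. If $z\ne1$ is an $m$th root of unity, then $|Ez^\delta|<1$. Therefore, at $P$,
$$E\Big\{z^n\exp\Big(\mathrm iu^\top N^{-1/2}\sum_i\Upsilon_i\Big)\Big\}=\big\{E\big(z^\delta e^{\mathrm iu^\top\Upsilon/\sqrt N}\big)\big\}^N\to0 .$$
So $J_N$ is asymptotically uniform and independent of the Gaussian limit of $N^{-1/2}\sum_i\Upsilon_i$. The first two blocks of this limit are independent by Lemma 1(iii).

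By Le Cam's third lemma and Lemma 1(i), a local alternative shifts the first block by $\dot\theta b$ and leaves the second block and $J$ unchanged. Centring at $\theta(P_{b_N/\sqrt N})$ cancels the shift. The claim follows from (1), since $\psi-\psi_0=\Gamma\Gamma^+(\psi-\psi_0)$ almost surely. ∎

Suppose that the density $f_N$ of a design differs from a bounded continuous function $\rho(T_N,J_N)$ by a term that tends to zero in $L^1$ under Poisson sampling. The limit law under that design is then the law in Lemma 3 weighted by $\rho(T,J)$.

By (S1), $\max_{i\ge1}\|\beta_i\|\to0$ in probability. This and the laws of large numbers used below hold under local alternatives by contiguity. Since balls are compact, it suffices to check the budget and the risk along convergent sequences $b_N$.

### Proof of Theorem 2

Consider a frame on which the mixture is used. Under $\tilde f\mathsf p_0$, unit $i$ has inclusion probability
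$$p_i+E_{\mathcal D}\{\tilde f(\delta_i-p_i)\}=p_i+\omega_i\gamma_i .$$
Since $|p_i'-p_i|\le\omega_i$, the $p_i'$ lie in $[0,1]$. The mixture has inclusion probabilities exactly $p_i$, so the design has order one.

The divergence of the second mixture component from $\mathsf p_0$ is at most $\sum_i(p_i'-p_i)^2/\omega_i\le1$. By convexity,
$$K(\mathcal D)\le E_{\mathcal D}(\tilde f\log\tilde f)+\eta_N\le\log(2\sup\rho)+1 .\tag{9}$$

In Settings 1 and 2, $\beta_0=0$ and $\sum_i\omega_i\beta_i^{\otimes2}\to\mathrm{Id}$ in probability. By Lindeberg's theorem, the Poisson law of $T_N$ given the frame converges in probability to $N(0,\mathrm{Id})$. The function $\rho$ is even and bounded, with bounded first and second derivatives. Hence
$$E_{\mathcal D}\rho(T_N)\to1,\qquad E_{\mathcal D}\nabla\rho(T_N)\to0$$
in probability.

Independence of the Poisson indicators and Taylor's theorem give
$$\gamma_iE_{\mathcal D}\rho(T_N)=E_{\mathcal D}\big[\rho\{T_N+(1-\delta_i)\beta_i\}-\rho(T_N-\delta_i\beta_i)\big]=\beta_i^\top E_{\mathcal D}\nabla\rho(T_N)+O(\|\beta_i\|^2).$$
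Thus $|\gamma_i|\le o_p(1)\|\beta_i\|$ uniformly in $i$. Since $\sum_i\omega_i\|\beta_i\|^2\to q_0$, it follows that $\eta_N\to0$ in probability.

The mixture is therefore used with probability tending to one, and the design density differs from $\rho(T_N)$ by $o(1)$ in $L^1$. By (9) and bounded convergence, the limit superior of the expected deficit is at most
$$E\{\rho(T)\log\rho(T)\}=\tfrac12\sum_{j\le q_0}(a_j-1-\log a_j)\le\kappa .$$

Weighting by $\rho(T)$ changes the law of $T$ to $N(0,A)$ and leaves $G$ independent of it. This gives the stated limit, whose second moment is $\operatorname{tr}V_0+\sum_ja_jd_j$. Hence $\mathcal R\le\operatorname{tr}V_0+\Phi_1(\kappa;\Delta)$, and Theorem 1 gives equality. ∎

### Proof of Theorem 3

*Step 1: a nearly optimal code.* Choose $a\in(0,1]^{q_0}$ such that
$$-\tfrac12\sum_j\log a_j<\kappa,\qquad\sum_ja_jd_j<\Phi_4(\kappa;\Delta)+\varepsilon .$$
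For example, raise the coordinates of a minimizer to a power slightly below one.

Let $\Xi$ and $\Xi'$ be independent standard normal vectors in $\mathbb R^{q_0}$, and put
$$T_j^*=(1-a_j)^{1/2}\Xi_j+a_j^{1/2}\Xi_j' .$$
Split each axis into $l\ge2$ intervals of equal normal probability. Let $J^*$ label the box that contains $\Xi$, so that $J^*$ is uniform on $m=l^{q_0}$ values. Define $\mu_j(J^*)=(1-a_j)^{1/2}E(\Xi_j\mid J^*)$.

As $l\to\infty$, $E\{T_j^*-\mu_j(J^*)\}^2\to a_j$. Fix $l$ so large that
$$E\|\Gamma\{T^*-\mu(J^*)\}\|^2<\Phi_4(\kappa;\Delta)+\varepsilon .$$

The function $\rho_0(x,j)=m\Pr(J^*=j\mid T^*=x)$ is the density of $(T^*,J^*)$ with respect to the independent pair $(T,J)$. It is continuous in $x$, lies in $[0,m]$, and has average one over $j$. Writing $I$ for mutual information, data processing gives
$$E\{\rho_0(T,J)\log\rho_0(T,J)\}=I(T^*;J^*)\le I(T^*;\Xi)=-\tfrac12\sum_j\log a_j<\kappa .$$

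Let $\mathcal K_\eta$ be the product Fejér kernel of bandwidth $\eta$. It is a probability density whose Fourier transform has compact support. With convolution in $x$, put
$$\rho=1+(1-\eta)\big[(\rho_0-1)\,1\{\|x\|\le1/\eta\}\big]*\mathcal K_\eta .$$
Then $\eta\le\rho\le m$, and $\rho$ has average one over $j$. Fourier inversion in $x$ and $j$ gives (4), so $\rho$ is a code.

As $\eta\to0$, $\rho\to\rho_0$ pointwise and boundedly. For small $\eta$, therefore,
$$E\{\rho(T,J)\log\rho(T,J)\}<\kappa,\qquad E\big[\rho(T,J)\|\Gamma\{T-\mu(J)\}\|^2\big]<\Phi_4(\kappa;\Delta)+\varepsilon .\tag{10}$$

*Step 2: exact inclusion probabilities.* For every frame, the definition gives $0\le f_N\le m+1$ and $\Pi_{k_N}f_N=1$. For $|A|\le k_N$, it follows that
$$E_{\mathcal D}\Big(f_N\prod_{i\in A}\delta_i\Big)=E_{\mathcal D}\prod_{i\in A}\delta_i=\prod_{i\in A}p_i .$$
The case $A=\emptyset$ shows that $f_N\mathsf p_0$ is a probability distribution. The other cases show that it has order $k_N$.

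*Step 3: the correction in (5) is negligible.* Fix $z$ and $u$ occurring in (4), and put $z_i=ze^{\mathrm iu^\top\beta_i}$. By (3), up to a factor of modulus one that does not depend on the sample,
$$z^ne^{\mathrm iu^\top T_N}=\prod_iz_i^{\delta_i}=\prod_i\{\alpha_i+(z_i-1)(\delta_i-p_i)\},\qquad\alpha_i=1+p_i(z_i-1).$$

The products $\prod_{i\in A}(\delta_i-p_i)$ are orthogonal under $\mathsf p_0$. Hence $\Pi_k$ keeps exactly the terms of this expansion with $|A|\le k$. For every sample and every $y\in(0,1]$,
$$\big|\Pi_k(z^ne^{\mathrm iu^\top T_N})\big|\le\sum_{|A|\le k}2^{|A|}\prod_{i\notin A}|\alpha_i|\le y^{-k}\prod_i(|\alpha_i|+2y).\tag{11}$$

Let $\bar\omega=E\{W^{-1}(1-W^{-1})\}>0$. With probability tending to one, the frame satisfies $\sum_i\omega_i\ge N\bar\omega/2$, and $\max_{i\ge1}|u^\top\beta_i|\le2/m$ for all $u$ in the supports of the $w_z$.

Since $|z-1|\ge4/m$, such frames have $|z_i-1|\ge2/m$. The identity $|\alpha_i|^2=1-\omega_i|z_i-1|^2$ then gives $|\alpha_i|\le1-2\omega_i/m^2$.

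With $k=k_N$ and $y=\bar\omega/(4m^2)$, the right side of (11) is at most
$$\exp\Big\{k_N\log\frac{4m^2}{\bar\omega}-\frac{N\bar\omega}{2m^2}\Big\}.$$
This tends to zero because $k_N=o(N)$. Integrating against $|w_z|$ and summing over $z$ shows that, on these frames, the correction in (5) tends to zero uniformly over samples.

*Step 4: budget and risk.* By Step 3, $f_N-\rho(T_N,J_N)$ tends to zero in probability under Poisson sampling, along every local alternative. Both terms are bounded. Lemma 3 and (10) give
$$E_{N,b_N}K(\mathcal D)\to E\{\rho(T,J)\log\rho(T,J)\}<\kappa .$$
Together with Step 2, this proves (i).

Under the design, the limit law in Lemma 3 is weighted by $\rho(T,J)$. Since $\rho$ has average one over $j$, the law of $(G,T)$ is unchanged. This proves (ii).

Finally, $N^{1/2}(\tilde\theta_N-\theta)$ converges locally to $G+\Gamma\{T-\mu(J)\}$, with $G$ independent of $(T,J)$. By (10), its second moment is less than $\operatorname{tr}V_0+\Phi_4(\kappa;\Delta)+\varepsilon$. This proves (iii). ∎

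### Proof of Corollary 2

The deficits are bounded uniformly in $N$ and in the frame. The bound is (9) for Theorem 2 and $\log(m+1)$ for Theorem 3. Under any superpopulation, the design densities are therefore uniformly integrable with respect to Poisson sampling.

Events whose Poisson probability tends to zero thus have design probability tending to zero, which transfers the consistency of $\hat\theta_N$. Since $\mu$ takes finitely many values, $\tilde\theta_N-\hat\theta_N=O(N^{-1/2})$. ∎
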